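\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\TL}{\mathrm{TL}}
\newcommand{\TT}{(\TL|\TL)}
\newcommand{\SAC}{\mathrm{SAC}}
\newcommand{\GNW}{\mathrm{GNW}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\three}{\mathbf{3}}
\newcommand{\Since}{\mathbin{\mathsf{Since}}}
\newcommand{\PREV}{\mathord{\bullet}}
\newcommand{\ONCE}{\blacklozenge}
\newcommand{\TRUE}{\mathit{true}}
\newcommand{\llnot}{\mathord{\sim}}
\newcommand{\pr}{\Pr\nolimits}
\newcommand{\val}[1]{\langle\!\langle#1\rangle\!\rangle}
\newcommand{\cea}{\emph{cea}}

\title{Embedding Conditional Event Algebras Into Temporal Logic\\
by Deleting Letters}
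\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tyszkiewicz, Hoffmann and Ramer
that, over a finite set of basic events, the Schay--Adams--Calabrese,
Goodman--Nguyen--Walker and product space conditional event algebras
embed into the three-valued past tense temporal logic $\TT$, with
probabilities preserved. Conditions of probability zero are allowed.

For the product space algebra we treat all three of their translations:
the first and the reverse embedding, and the sparse interpretation, which
preserves probabilities but not equality. All three are handled by one
observation: deleting letters from a word does not change the value of a
Boolean combination of conditionals, provided the first occurrence of each
condition is kept. The proof uses neither automata nor Markov chains.
\end{abstract}

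\section{Preliminaries and statement of the problem}

\subsection{The embedding problem}

A \emph{conditional event algebra} (\cea) turns ``$a$ given $b$'' into an
object $(a|b)$ of probability $\Pr(a\cap b)/\Pr(b)$, and gives a meaning to
compounds such as $(a|b)\land(c|d)$. There are three major constructions.
The algebra $\SAC$ of Schay, Adams and Calabrese \cite{Sch,Ada,Cal} and
the algebra $\GNW$ of Goodman, Nguyen and Walker \cite{GNW} use one trial
and three truth values. The product space algebra $\PS$ \cite{Goo}, which
goes back to van Fraassen \cite{vF}, uses infinitely many trials and two
truth values.

Tyszkiewicz, Hoffmann and Ramer \cite{THR} showed that all three are
fragments of the temporal calculus $\TT$ of \cite{TRH}, in which a
conditional is evaluated on finite histories of trials. For a finite set of
basic events and an arbitrary probability assignment, their result says:
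\begin{itemize}
\item $\SAC$ and $\GNW$, re-conditioning included, embed into $\TT$
\cite[Section 4.3]{THR};
\item $\PS$ has two embeddings, $\tau$ and $\tau^\RR$
\cite[Theorems 7 and 10]{THR};
\item a third translation $\tau^\RS$ of $\PS$ preserves probabilities,
although it is not an embedding \cite[Theorem 13]{THR}.
\end{itemize}

We prove all of these statements from the definitions, for the same
translations (Theorems \ref{present}, \ref{first}, \ref{reverse} and
\ref{sparse}). The substance lies in $\PS$. We evaluate its expressions on
finite and infinite words by a single rule, and then make three deletions.
Cutting $www\dots$ down to $w$ shows that $\tau$ is well defined on the
algebra. Cutting an infinite word down to a long prefix shows that $\tau$
is injective and preserves probability. Cutting off the first letter
settles $\tau^\RS$. In Section \ref{compare} we compare this with the
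original proof, which is the only earlier one we know. The results of
\cite{THR} on complexity, independence and algorithms are not our subject.

\subsection{Earlier work}

The translations are those of \cite{THR}. So are the observations that the
values of $\tau(e)$ stabilize and that reversal preserves the product
measure. Deletion of redundant factors, and the comparison of a finite
random product with an infinite one by a union bound, are familiar from the
work of Brown and Diaconis on random walks on hyperplane arrangements and
left-regular bands \cite{BD}, \cite[Section 1.1 and Theorem 0]{Bro}.
Conditionals are evaluated on sequences of various lengths, finite ones
included, by Dorr and Mandelkern \cite{DM}, and finite orderings of outcomes
describe the atoms of the algebras of Flaminio, Godo and Hosni \cite{FGH}.

The principle behind our last step is that the probability of a compound is
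unchanged by conditioning on the union of its conditions. It underlies the
formula of McGee and Kaufmann for conjunctions \cite{McG,Kau}, and appears
for general compounds, viewed as random quantities, in
\cite[equation (8)]{FGGS}. Our contribution is to reduce the whole
embedding theorem to these elementary ideas. No result of the cited papers
is assumed below.

\section{The tools}

\subsection{Words and temporal logic}

Fix a finite set of basic events, and let $\Omega$ be the set of truth
assignments to them. An \emph{event} is a subset of $\Omega$, and is
identified with a propositional formula defining it. We write $\Omega^+$
for the set of finite nonempty words over $\Omega$, and $\Omega^\infty$ for
the set of infinite words $x=x_1x_2\dots$. An event $b$ \emph{occurs} at
position $t$ of a word $u$ if $u_t\in b$.

Formulas of $\TL$ are built from events by the Boolean connectives and the
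operators $\PREV$ and $\Since$. At position $t$ of a word:
\begin{itemize}
\item an event holds iff it occurs at $t$, and the Boolean connectives are
classical;
\item $\PREV\varphi$ holds iff $t>1$ and $\varphi$ holds at $t-1$;
\item $\varphi\Since\psi$ holds iff $\psi$ holds at some $s\le t$ and
$\varphi$ holds at all $r$ with $s<r\le t$.
\end{itemize}
We abbreviate $\TRUE\Since\varphi$ to $\ONCE\varphi$.

\subsection{Conditional objects and their probabilities}

Let $\three=\{0,1,\bot\}$. A formula $(\varphi|\psi)$ of $\TT$, where
$\varphi,\psi\in\TL$, defines a function $\Omega^+\to\three$. Its value on
$w$ is $\bot$ if $\psi$ fails at the last position of $w$, and otherwise
the truth value of $\varphi$ at that position. Such functions are called
\emph{conditional objects}, and they form the set $\CC$.

Let $\Pr$ be a probability on $\Omega$, possibly with zero weights. We use
the same symbol for the product measure on $\Omega^\infty$, and inside
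$\Pr(\dots)$ the letter $x$ denotes a random word with this law. For
$c\in\CC$ put
\[
\pr_n(c)=\frac{\Pr(c(x_1\dots x_n)=1)}{\Pr(c(x_1\dots x_n)\ne\bot)},
\qquad
\Pr(c)=\lim_{n\to\infty}\pr_n(c).
\]
The \emph{asymptotic probability} $\Pr(c)$ is defined when the denominators
are eventually positive and the limit exists.

\section{Connectives of conditionals}\label{conn}

A \emph{present tense connective} is a table $F:\three^k\to\three$, applied
pointwise. The set $\CC$ is closed under all of them. Indeed,
$(\varphi|\psi)$ takes the values $1,0,\bot$ exactly where
$\varphi\land\psi$, $\lnot\varphi\land\psi$, $\lnot\psi$ hold,
respectively. So ``$F(c_1,\dots,c_k)=1$'' and
``$F(c_1,\dots,c_k)\ne\bot$'' are Boolean combinations of $\TL$ formulas.

In both $\SAC$ and $\GNW$, negation exchanges $0$ and $1$ and fixes $\bot$.
Conjunction and disjunction of $\SAC$ extend the classical ones by making
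$\bot$ a neutral element. Those of $\GNW$ are the minimum and maximum for
the order $0<\bot<1$. Each system also has a binary table for
re-conditioning, whose entries will not matter.

\section{Embedding of the \cea's}

\subsection{Syntax and embeddings}

\emph{Expressions} are built from simple conditionals $(a|b)$, where $a,b$
are events, by $\land$, $\lor$ and $\llnot$. For $\SAC$ and $\GNW$ we allow
re-conditioning, too. We call $b$ the \emph{condition} of $(a|b)$. A \cea{}
assigns to an expression $e$ an element $\val e$ and, given $\Pr$, a
probability $\pr_o(e)$.

\begin{definition}
A map $\iota$ from expressions to $\CC$ is an \emph{embedding} of a \cea{}
if
\begin{enumerate}
\item[(E1)] it carries each connective to a fixed present tense connective;
\item[(E2)] $\iota(e)=\iota(e')$ iff $\val e=\val{e'}$;
\item[(E3)] $\Pr(\iota(e))=\pr_o(e)$ for every probability on $\Omega$,
each side being defined iff the other is.
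\end{enumerate}
\end{definition}

\subsection{Present tense \cea's}

In $\SAC$ and $\GNW$, the element $\val e$ is a function $\Omega\to\three$.
The function $\val{(a|b)}$ is $1$ on $a\cap b$, $0$ on $b\setminus a$, and
$\bot$ outside $b$. The connectives act pointwise by their tables, and
$\pr_o(e)=\Pr(\val e=1)/\Pr(\val e\ne\bot)$.

\begin{theorem}\label{present}
For each of $\SAC$ and $\GNW$, the rule
$\iota(e)(w_1\dots w_n)=\val e(w_n)$ defines an embedding.
\end{theorem}

\begin{proof}
The function $\iota(e)$ is defined by the $\TT$ formula $(a|b)$ with
$a=\{\val e=1\}$ and $b=\{\val e\ne\bot\}$. Connectives act pointwise on
both sides, giving (E1). Every letter is the last letter of a word, giving
(E2). Since $x_n$ has law $\Pr$, the fractions $\pr_n(\iota(e))$ and
$\pr_o(e)$ have the same numerator and the same denominator, giving (E3).
\end{proof}

The proof applies to any tables, so it also covers Schay's additional
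connectives.

\subsection{Product space \cea{} and deletion}

From now on $\val e$ is the value of $e$ in $\PS$. It is the subset of
$\Omega^\infty$ given by
\[
\val{(a|b)}=\bigcup_{j\ge0}(\Omega\setminus b)^j\times(a\cap b)
\times\Omega\times\Omega\times\cdots,
\]
with $\land,\lor,\llnot$ read as intersection, union and complement. These
sets are measurable, and $\pr_o(e)=\Pr(\val e)$. We write $b_1,\dots,b_m$
for the conditions appearing in $e$, and $B$ for their union.

\begin{definition}
For a finite or infinite word $u$, let $(a|b)[u]=1$ if $u$ has a letter in
$b$ and the first such letter lies in $a$, and let $(a|b)[u]=0$ otherwise.
Extend this to $e[u]\in\{0,1\}$ by the classical truth tables.
\end{definition}

On infinite words, $x\mapsto e[x]$ is just the indicator function of
$\val e$.

\begin{lemma}[Deletion]\label{deletion}
The value $e[u]$ is unchanged if we delete from $u$ any set of positions,
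none of which is the first occurrence of any $b_i$. In particular, for
$w\in\Omega^+$ and $x\in\Omega^\infty$,
\begin{align}
e[www\dots]&=e[w],\label{d1}\\
e[x]&=e[x_1\dots x_n]
&&\text{unless some $b_i$ first occurs after position $n$,}\label{d2}\\
e[x]&=e[x_2x_3\dots]
&&\text{if $x_1\notin B$.}\label{d3}
\end{align}
\end{lemma}

\begin{proof}
If $b_i$ occurs in $u$, its first occurrence survives and is still the
first. If it does not occur, it does not occur after the deletion either.
So every simple conditional in $e$ keeps its value.
\end{proof}

\subsection{First embedding}

Let $\sigma(e)$ be the $\TL$ formula obtained from $e$ by replacing
$\llnot$ with $\lnot$ and each $(a|b)$ with
\[
\ONCE(a\land b\land\lnot\PREV\ONCE b),
\]
and let $\tau(e)=(\sigma(e)|\TRUE)$. The displayed formula says that $b$
has occurred, and that $a$ held at its first occurrence. Hence
\begin{equation}\label{tau}
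\tau(e)(w)=e[w]\qquad(w\in\Omega^+).
\end{equation}
Thus $\tau(e)$ and the indicator of $\val e$ are the restrictions of one
function to finite and to infinite words.

\begin{theorem}\label{first}
The map $\tau$ is an embedding of $\PS$. Moreover, for every expression
$e$, every probability on $\Omega$ and every $n\ge1$,
\begin{equation}\label{rate}
|\pr_n(\tau(e))-\pr_o(e)|\le\sum_{i:\,\Pr(b_i)>0}(1-\Pr(b_i))^n.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{tau}, (E1) holds with any tables extending the classical ones.

By \eqref{d1}, the values of $e$ on infinite words determine its values on
finite words. By \eqref{d2} we have $e[x]=\lim_n e[x_1\dots x_n]$ for every
$x$, so the values on finite words determine those on infinite words. This
is (E2).

The left side of \eqref{rate} is at most $\Pr(e[x_1\dots x_n]\ne e[x])$.
By \eqref{d2}, this event requires some $b_i$ to occur for the first time
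after position $n$. For a given $i$, that has probability $0$ if
$\Pr(b_i)=0$, and at most $(1-\Pr(b_i))^n$ otherwise. This proves
\eqref{rate}, and (E3) follows.
\end{proof}

\paragraph{Remark.}
In the variant of $\PS$ in \cite{GMN}, sets which differ by a null set are
identified. For each fixed $\Pr$, this variant embeds as well. The sets
$\val e$ form a finitely generated, hence finite, Boolean algebra. Merging
all its null atoms into one atom of positive measure gives a subalgebra
with exactly one member in each class, and we restrict $\tau$ to it. This
embedding, like the variant itself, depends on $\Pr$.

\subsection{Reverse embedding}

Define $\sigma^\RR(e)$ like $\sigma(e)$, but replacing each $(a|b)$ with
\[
(\lnot b)\Since(a\land b),
\]
and let $\tau^\RR(e)=(\sigma^\RR(e)|\TRUE)$.

\begin{theorem}\label{reverse}
The map $\tau^\RR$ is an embedding of $\PS$, and \eqref{rate} holds for it,
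too.
\end{theorem}

\begin{proof}
The displayed formula says that $b$ has occurred, and that $a$ held at its
last occurrence. So $\tau^\RR(e)(w_1\dots w_n)=\tau(e)(w_n\dots w_1)$.
Reversal is a measure preserving bijection of each $\Omega^n$, so every
assertion of Theorem \ref{first} carries over.
\end{proof}

\subsection{Sparse reverse interpretation}

The third translation is
\[
\tau^\RS(e)=\Bigl(\sigma^\RR(e)\Bigm|
\bigvee_{i=1}^m(b_i\lor\lnot\ONCE b_i)\Bigr).
\]
As noted in \cite{THR}, it does not preserve equality. For
$\varnothing\ne b\ne\Omega$, the expressions $(\varnothing|\Omega)$ and
$(\varnothing|b)$ both denote the empty set, but only the translation of
the second can take the value $\bot$.

The key to the next proof is that the formula to the right of the bar is
itself the translation of an expression of $\PS$.

\begin{theorem}\label{sparse}
For every expression $e$ of $\PS$ and every probability on $\Omega$, the
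asymptotic probability of $\tau^\RS(e)$ exists and equals $\pr_o(e)$.
\end{theorem}

\begin{proof}
Let $g=\bigvee_{i=1}^m\bigl((b_i|\Omega)\lor\llnot(b_i|b_i)\bigr)$. Since
$\sigma^\RR((b|\Omega))$ is equivalent to $b$, and $\sigma^\RR((b|b))$ to
$\ONCE b$, we have $\tau^\RS(e)=(\sigma^\RR(e)|\sigma^\RR(g))$. If
$\pr_o(g)>0$, Theorem \ref{reverse} gives
\[
\pr_n(\tau^\RS(e))=\frac{\pr_n(\tau^\RR(e\land g))}{\pr_n(\tau^\RR(g))}
\longrightarrow\frac{\Pr(\val e\cap\val g)}{\Pr(\val g)}.
\]
So it suffices to show that
\[
\val g=\{x:\ x_1\in B,\ \text{or some $b_i$ never occurs in $x$}\}
\]
has positive probability and is independent of $\val e$.

If some $\Pr(b_i)=0$, then $\val g$ has probability $1$, and we are done.
Otherwise every $b_i$ occurs almost surely, so up to a null set $\val g$ is
the event $\{x_1\in B\}$, of probability $\Pr(B)>0$. The word
$x_2x_3\dots$ is independent of $x_1$ and has the same law as $x$, so
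\eqref{d3} yields
\begin{equation}\label{indep}
\Pr(x_1\notin B,\ e[x]=1)=\Pr(x_1\notin B,\ e[x_2x_3\dots]=1)
=\Pr(x_1\notin B)\Pr(\val e).
\end{equation}
Thus $\val e$ is independent of $\{x_1\notin B\}$, and hence of its
complement.
\end{proof}

\section{Advantages of the deletion argument}\label{compare}

The present tense case and the reversal symmetry are already immediate in
\cite{THR}. The savings are in the two remaining steps.

\paragraph{The first embedding.}
The original proof rests on a lemma in four parts \cite[Lemma 6]{THR}.
Three of them are proved by a simultaneous induction. The fourth
partitions $\Omega^\infty$ according to the time by which all conditions of
positive probability have occurred, and squeezes $\pr_n(\tau(e))$ between
two series. Here \eqref{d1} and \eqref{d2} give the two directions of (E2),
and a union bound gives (E3) with an explicit rate.

This also avoids a step which needs repair. In \cite{THR}, $\pr_o(e)$ is
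written as the total measure of the cells of the partition contained in
$\val e$. For $e=(a|\Omega)$ with $0<\Pr(a)<1$, the only nonempty cell is
the whole space, so that total is $0$ rather than $\Pr(a)$. The cells would
have to be subdivided further.

\paragraph{The sparse interpretation.}
This is the longest part of the original proof. When all conditions have
positive probability, \cite[Lemma 12]{THR} decomposes according to the last
moment at which the conditional was defined, derives two estimates by
truncated geometric series, and passes to three successive limits. It needs
to know beforehand that the limiting probabilities exist. That comes from
\cite{TRH}, through the translation of temporal logic into counter-free
automata and the convergence theorem for aperiodic Markov chains. Here the
expression $g$ makes existence a consequence of Theorem \ref{reverse}, and
the single line \eqref{indep} identifies the limit.

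\section{Summary}

Over a finite set of basic events, $\SAC$ and $\GNW$ embed into $\TT$ by
reading the last letter of a word. For $\PS$, three instances of Lemma
\ref{deletion} do the work:
\begin{itemize}
\item deleting the repetitions in $www\dots$ shows that equal elements have
equal images under $\tau$;
\item deleting a distant tail shows that $\tau$ is injective on the algebra
and preserves probability, and reversal transfers these facts to
$\tau^\RR$;
\item deleting a first letter which satisfies no condition shows that
$\tau^\RS$ preserves probability.
\end{itemize}

\end{document}
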